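# One rank too many: the regularity constraint in over-specified one-bit matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex estimators for one-bit matrix completion minimize the logistic loss over low-rank matrices in an infinity norm ball. Their Frobenius error bounds lose only a constant when the rank is slightly over-specified, so a spare dimension looks harmless. We ask what the estimator does with its spare dimensions, and how many samples it needs before it leaves the boundary of the ball.

We answer both questions for wide $d_1\times d_2$ matrices with a bounded, well-conditioned ground truth of any fixed rank. Over a large range of sample sizes, each spare dimension is spent on memorizing one row, and an explicit Bartlett coefficient decides which. As a result, for polynomially wide matrices the constraint stays active until the sample size is of order $d_1d_2\log d_2$. For standard ground truth models we find the sharp constant. It is the same as when the rank is not constrained at all.

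## 1 Introduction

We consider the recovery of a rank-$r^\natural$ matrix $X^\natural\in\mathbb R^{d_1\times d_2}$ from binary samples. Each sample picks an entry $(i,j)$ uniformly, with replacement. Its label equals one with probability $\psi'(X^\natural_{ij})$, where $\psi(t)=\log(1+e^t)$. We take the number of samples to be Poisson with mean $n$. The data are then the independent pairs

$$N_{ij}\sim\mathrm{Poisson}(\mu),\qquad Y_{ij}\mid N_{ij}\sim\mathrm{Binomial}\big(N_{ij},\psi'(X^\natural_{ij})\big),\qquad \mu:=\frac{n}{d_1d_2}.$$

**Formulation and regularity constraint.** Following Ding, Zhang and Chen [1], with entries rescaled to be logits, we study the problem

$$\begin{array}{ll}\text{minimize}&\mathcal L(X):=\sum_{i,j}\big[N_{ij}\psi(X_{ij})-Y_{ij}X_{ij}\big]\\ \text{subject to}&\operatorname{rank}(X)\le r,\quad \|X\|_\infty\le\xi,\end{array}\tag{1}$$

where $\xi>\|X^\natural\|_\infty$. That work identifies projection onto this feasible set as the key algorithmic primitive. Its convergence theorem allows any $r\ge r^\natural$, and its experiments show that the norm constraint matters when samples are scarce. We call the constraint *active* at a solution $\hat X$ if $\|\hat X\|_\infty=\xi$.

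**Goal and challenges with over-specified rank.** The ground truth lies strictly inside the ball, and the mean squared error of $\hat X$ vanishes once $n\gg d_2$. One might therefore expect the constraint to become inactive soon afterwards. We ask:

> When $r>r^\natural$, where do the spare dimensions go, and at what sample size does the constraint stop being active?

Restricted strong convexity cannot decide this. To first order, every column space that contains the true one has the same expected likelihood. The choice among them is made at the next order, by the non-quadratic part of the loss.

**Our contributions.**

- Structurally, we show that the spare dimensions converge to coordinate axes. On the corresponding rows the estimator returns the raw empirical logits (Theorem 1).
- Statistically, we locate the sample size at which the constraint becomes inactive, for every radius $\xi$ (Theorem 2). By this measure, one spare dimension costs as much as removing the rank constraint (Corollary 1).

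**Organization.** Section 2 states the results and Section 3 gives their consequences. Section 4 discusses their limits. The proofs are in the appendices.

### 1.1 Related work and comparison

**Constrained likelihood.** Entrywise bounds in one-bit matrix completion go back to [2]. In item factor analysis, a norm constraint is imposed so that the joint likelihood has a maximizer [3]. Frobenius bounds under over-specified rank appear in [1, 4]. Entrywise guarantees are available at the exact rank, for refined likelihood estimators [5] and for locally initialized gradient descent [6].

**Logistic regression.** Candès and Sur [7] found the existence threshold of the maximum likelihood estimator for Gaussian designs. Chardon, Pathak and Zhivotovskiy [8] determined the order of the worst-case likelihood ratio over all designs. In Problem (1), the optimizer itself chooses the design.

**Classical ideas.** Our expansion is a Bartlett correction [9]. Its well-specified case is Cordeiro's formula for generalized linear models [10]. That small biases accumulate over many incidental parameters is the observation of Neyman and Scott [11]. A factor devoted to a single variable resembles a Heywood case in factor analysis [12].

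**Comparison.** To our knowledge, earlier work neither identifies the spare dimensions of (1) nor determines when its constraint is active for $r>r^\natural$. Our results show that entrywise consistency fails for this estimator throughout a range where its Frobenius error vanishes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $P_S$ for the orthogonal projection onto $S$. The distance between subspaces is $\|P_S-P_{S'}\|_{\rm op}$. Products and powers of vectors are entrywise. Positive constants $c,C$ depend only on quantities declared fixed. "With high probability" (w.h.p.) means with probability tending to one. We put

$$\pi_{ij}=\psi'(X^\natural_{ij}),\quad w_{ij}=\psi''(X^\natural_{ij}),\quad \rho_{ij}=\frac{1-2\pi_{ij}}{\sqrt{w_{ij}}},\quad \Theta=\frac{d_2}{d_1\log d_2}.$$

Note that $\rho_{ij}^2=1/w_{ij}-4$.

## 2 Main results and guarantees

Fix $0\le r^\natural<r$, $0\le a<\xi$ and $c_0>0$, and let $k=r-r^\natural$. We assume throughout that:

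- $\|X^\natural\|_\infty\le a$, and the nonzero singular values of $X^\natural$ are at least $c_0\sqrt{d_1d_2}$;
- $d_2\ge d_1\to\infty$ and $n/d_2\to\infty$.

### 2.1 Where the spare dimensions go

Define the *Bartlett coefficient* of row $i$ by

$$\beta_i=\frac1{12d_2}\sum_j\Big(\frac1{w_{ij}}-1\Big)=\frac1{12d_2}\sum_j\big(1+2\cosh X^\natural_{ij}\big)\ \ge\ \frac14 .$$

Let $\beta^\star$ be the sum of the $k$ largest coefficients. For a set $A$ of rows, let $S_A$ be spanned by the columns of $X^\natural$ and the coordinate vectors $e_i$, $i\in A$.

**Theorem 1.** *Suppose $\mu\to\infty$ and $\mu^2=o(\Theta)$. W.h.p., for every solution $\hat X$ of (1) there is a set $A$ of $k$ rows such that:*

1. *$\sum_{i\in A}\beta_i\ge\beta^\star-o(1)$;*
2. *the columns of $\hat X$ lie in an $r$-dimensional subspace at distance $o(1)$ from $S_A$;*
3. *for all $i\in A$ and all but $o(d_2)$ columns $j$,*
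$$\hat X_{ij}=\log\frac{Y_{ij}}{N_{ij}-Y_{ij}}+o(\mu^{-1/2}).$$

**Interpretation of Theorem 1.** The mean squared error over all entries is $O_P(1/(\mu d_1))$, by Lemma 1. On the rows in $A$, the typical squared error is of order $1/\mu$, because the estimator does no pooling there. The rows sacrificed are those with the most extreme logits, as measured by $\beta_i$.

**The role of the non-quadratic loss.** Fitting one well-specified parameter to $\mu$ labels with logit $t$ increases the expected log-likelihood by

$$\frac12+\frac{1+2\cosh t}{12\mu}+o(1/\mu).$$

The second term rewards parameters that rest on few labels, and it is collected once per column. For a quadratic loss this term is zero.

### 2.2 When the constraint is active

For $0\le\alpha<\xi$, define

$$I(\alpha)=1-\exp\big\{-\mathrm{KL}\big(\psi'(\xi)\,\|\,\psi'(\alpha)\big)\big\},$$

where KL is the divergence between Bernoulli laws. The function $I$ is continuous and decreasing, and $0<I(\alpha)<1/(1+e^\alpha)$.

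We call $\alpha\in[0,a]$ a *peak level* if for every $\epsilon>0$ there is $\delta>0$ with the following property in large dimensions. Every row with $\beta_i\ge\max_{i'}\beta_{i'}-\delta$ has at least $\delta d_2$ entries of magnitude at least $\alpha-\epsilon$. Zero is always a peak level.

**Theorem 2.** *Fix $\gamma\in(0,1)$ and a peak level $\alpha$.*

*(a) If $\min\{\mu,1\}^r\,\Theta\to\infty$ and $\mu\le(1-\gamma)\log\Theta/I(\alpha)$, then w.h.p. every solution of (1) has $\|\hat X\|_\infty=\xi$.*

*(b) There is a constant $K$ such that, if $d_2\ge d_1^K$ and $\mu\ge(1+\gamma)\log d_2/I(a)$, then w.h.p. every solution of (1) has $\|\hat X\|_\infty<\xi$.*

**Interpretation of Theorem 2.** Part (a) covers the usual completion regime $\mu\to0$ as well as repeated sampling. Its first condition is automatic when $d_2\ge d_1^{r+2}$. With $\alpha=0$, the theorem shows that the transition occurs at $n\asymp d_1d_2\log d_2$ for every ground truth, once the matrix is wide enough.

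## 3 Consequences for one-bit matrix completion

### 3.1 A sharp threshold

The number $a$ is a peak level when all entries of $X^\natural$ are $\pm a$. It is also one, almost surely, in the simulation model of [1], where the factors are uniform on a cube and the product is rescaled to have infinity norm $a$. In that model the limiting Bartlett coefficient is largest exactly at the corners of the cube.

**Corollary 1.** *Suppose $a$ is a peak level, and put*
$$n_\star=\frac{d_1d_2\log d_2}{I(a)}.$$
*For every $\gamma\in(0,1)$ there is $K$ such that the following holds w.h.p. when $d_2\ge d_1^K$. The constraint is active at every solution if $n\le(1-\gamma)n_\star$, and at no solution if $n\ge(1+\gamma)n_\star$.*

This follows from Theorem 2, since $\log\Theta\ge(1-1/K-o(1))\log d_2$.

**Comparison with no rank constraint.** Without the rank constraint, Problem (1) separates over entries. Entry $(i,j)$ reaches the boundary with probability $\exp\{-\mu I(|X^\natural_{ij}|)+o(\mu)\}$, as computed in the proof of Lemma 6. Hence Corollary 1 holds for that problem with the same $n_\star$.

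**Comparison with the exact rank.** The following simple fact applies at sample sizes $n=o(n_\star)$. It confirms that the spare dimensions cause the effect.

**Proposition 1.** *If instead $r=r^\natural$, $\mu\to\infty$ and $n\gg d_2\log d_2$, then $\|\hat X-X^\natural\|_\infty\to0$ in probability.*

### 3.2 Dropping the constraint

**Corollary 2.** *Let $\alpha$ be a peak level. Suppose $\min\{\mu,1\}^r\Theta\to\infty$ and $\mu\le(1-\gamma)(1+e^\alpha)\log\Theta$. For every fixed $T$, w.h.p. no minimizer of $\mathcal L$ over all matrices of rank at most $r$ has infinity norm at most $T$.*

Indeed, such a minimizer would be an interior solution of (1) for $\xi>\max\{T,a\}$, contradicting Theorem 2(a).

## 4 Discussion

Over-specifying the rank changes the Frobenius bound by a constant, but it changes the role of the regularity constraint completely. Three limits of our results suggest further work.

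- **Aspect ratio.** Theorems 1 and 2(a) need $d_2\gg d_1\log d_2$, and Theorem 2(b) needs a polynomial aspect ratio. Our arguments do not cover square matrices.
- **Algorithms.** We describe global solutions. The memorized rows lower the loss by an amount comparable to or below the statistical tolerance in [1], so an algorithm stopped at that tolerance may avoid them.
- **Other losses.** The expansion has an analogue for other exponential families, but the maximization in Lemma 5 uses the form of the Bernoulli cumulants.

## References

[1] L. Ding, Y. Zhang, Y. Chen. Low-rank matrix recovery with non-quadratic loss: projected gradient method and regularity projection oracle. arXiv:2008.13777.

[2] M. Davenport, Y. Plan, E. van den Berg, M. Wootters. 1-bit matrix completion. *Information and Inference*, 2014.

[3] Y. Chen, X. Li, S. Zhang. Joint maximum likelihood estimation for high-dimensional exploratory item factor analysis. arXiv:1712.06748.

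[4] Y. Chen, X. Li. Determining the number of factors in high-dimensional generalized latent factor models. arXiv:2010.02326.

[5] Y. Chen, X. Li. A generalized latent factor model approach to mixed-data matrix completion with entrywise consistency. arXiv:2211.09272.

[6] C. Cui, G. Xu. Convexity in disguise: a theoretical framework for nonconvex low-rank matrix estimation. arXiv:2605.05446.

[7] E. Candès, P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. arXiv:1804.09753.

[8] H. Chardon, R. Pathak, N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

[9] M. Bartlett. Properties of sufficiency and statistical tests. *Proc. Roy. Soc. A*, 1937.

[10] G. Cordeiro. Improved likelihood ratio statistics for generalized linear models. *J. Roy. Statist. Soc. B*, 1983.

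[11] J. Neyman, E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.

[12] H. Heywood. On finite sequences of real numbers. *Proc. Roy. Soc. A*, 1931.

[13] R. Latała. Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.*, 2005.

## Appendix A. Reduction to subspaces

Write the columns of $X^\natural$ as $x_j^\natural=\sqrt{d_1}\,Uv_j$, where $U$ has $r^\natural$ orthonormal columns. Then $\|v_j\|\le a$ and $d_2^{-1}\sum_jv_jv_j^\top\succeq c_0^2I$. Consequently the rows of $U$ have norm $O(d_1^{-1/2})$.

The log-likelihood ratio of column $j$ is the concave function

$$\ell_j(x)=\sum_i\Big[Y_{ij}(x_i-X^\natural_{ij})-N_{ij}\big(\psi(x_i)-\psi(X^\natural_{ij})\big)\Big].$$

For an $r$-dimensional subspace $S\subset\mathbb R^{d_1}$, define

$$g_j^\lambda(S)=\max_{x\in S,\ \|x\|_\infty\le\lambda}\ell_j(x),\qquad g_j^\partial(S)=\max_{x\in S,\ \|x\|_\infty=\xi}\ell_j(x),\qquad \Psi^\lambda(S)=\frac1{d_2}\sum_j\mathbb Eg_j^\lambda(S).$$

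We omit the superscript when $\lambda=\xi$, and put $\Gamma_j=g_j^{\xi+1}-g_j$. When one column is under discussion, we often drop the index $j$.

Let $\hat X$ be any solution and $\hat S$ an $r$-dimensional subspace containing its columns. Then $\hat S$ maximizes $\sum_jg_j$, and column $j$ of $\hat X$ attains $g_j(\hat S)$. By concavity,

$$\|\hat X\|_\infty<\xi\ \Longrightarrow\ g_j^\lambda(\hat S)=g_j(\hat S)\quad\text{for all }j\text{ and all }\lambda\ge\xi.\tag{2}$$

Call $S$ *$R$-local* if for every $j$ it contains a point $x_j^0$ with $\|x^0_j\|_\infty\le R$ and $\sqrt\mu\,\|x_j^0-x_j^\natural\|\le R$.

**Lemma 1.** *Suppose $\mu d_2\ge d_1$. Uniformly over solutions, $\|\hat X-X^\natural\|_F^2=O_P(d_2/\mu)$, and $\hat S$ is $O_P(1)$-local.*

*Proof.* Suppose $\|\hat X-X^\natural\|_F\ge t$. By convexity, some $\Delta$ of rank at most $2r$ satisfies $\|\Delta\|_F=t$, $\|X^\natural+\Delta\|_\infty\le\xi$ and $\mathcal L(X^\natural+\Delta)-\mathcal L(X^\natural)\le0$. For each fixed $\Delta$ with these rank and norm bounds, this difference has mean at least $c\mu t^2$.

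By symmetrization and contraction, its largest deviation from the mean has expectation at most $Ct\,\mathbb E\|\Sigma\|_{\rm op}$. Here the entries of $\Sigma$ are independent differences of two $\mathrm{Poisson}(\mu)$ variables. For independent centered entries, Latała's theorem [13] states that

$$\mathbb E\|\Sigma\|_{\rm op}\le C\Big[\max_i\Big(\sum_j\mathbb E\Sigma_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb E\Sigma_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb E\Sigma_{ij}^4\Big)^{1/4}\Big].$$

The right side is $O(\sqrt{\mu d_2})$, so Markov's inequality gives the first claim.

Let $V$ have rows $v_j^\top$, and put $\Xi=(\hat X-X^\natural)V(V^\top V)^{-1}$. This matrix has bounded entries, and $\|\Xi\|_F=O_P(\mu^{-1/2})$. The columns of $\sqrt{d_1}U+\Xi=\hat XV(V^\top V)^{-1}$ lie in $\hat S$. Take $x_j^0=x_j^\natural+\Xi v_j$. ∎

It therefore suffices to prove the theorems on the event that every $\hat S$ is $(R-1)$-local, for an arbitrary fixed $R\ge\xi+1$. From now on, *local* means $R$-local.

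**Rounding.** Let $S,S'$ be at distance $\epsilon\le1/(2\sqrt{d_1})$. Project $x\in S$ onto $S'$ and rescale it to its original infinity norm. Each entry moves by at most $2\epsilon\sqrt{d_1}\|x\|_\infty$. Hence, for fixed $\lambda$,

$$|g_j^\lambda(S)-g_j^\lambda(S')|+|g_j^\partial(S)-g_j^\partial(S')|\le C\epsilon\sqrt{d_1}\sum_iN_{ij}.\tag{3}$$

Fix a $d_2^{-5}$-net $\mathcal N$ of the $r$-dimensional subspaces, with $\log|\mathcal N|\le Cd_1\log d_2$. Let $\tilde S\in\mathcal N$ be closest to $\hat S$. We use the net only when $\mu\le d_2$. In that case $\tilde S$ is local, and w.h.p. the error (3) between $\hat S$ and $\tilde S$ is $O(d_2^{-3/2})$ for all $j$.

**Standardized coordinates.** Condition on the counts of one column, and list its labels as $y_l$. Let each label inherit $\pi_l,w_l,\rho_l,x_l$ from its row. Put $\omega_l=(y_l-\pi_l)/\sqrt{w_l}$ and $\theta_l=\sqrt{w_l}(x_l-x_l^\natural)$. The $\omega_l$ are independent and bounded, with first four cumulants $0,1,\rho_l,\rho_l^2-2$. Taylor's theorem gives

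$$\ell(x)=\langle\omega,\theta\rangle-\tfrac12\|\theta\|^2-\Phi(\theta),\qquad \Phi(\theta)=\sum_l\Big[\frac{\rho_l}6\theta_l^3+\frac{\rho_l^2-2}{24}\theta_l^4+O(|\theta_l|^5)\Big].\tag{4}$$

**Lemma 2.** *Fix $\lambda$, and let $S$ be local with $\|x_j^0\|_\infty\le\lambda$ for all $j$. Then $\mathbb E\exp(c|g_j^\lambda(S)|)\le C$. If $\Theta\to\infty$, then w.h.p., over any deterministic family of $\exp(O(d_1\log d_2))$ such subspaces,*
$$\Big|\frac1{d_2}\sum_jg_j^\lambda(S)-\Psi^\lambda(S)\Big|\le C\Theta^{-1/2}.$$

*Proof.* On the ball we have $\ell(x)\le\langle\omega,\theta\rangle-c\|\theta\|^2$. So $g^\lambda\le C\chi^2$, where $\chi$ is the norm of the projection of $\omega$ onto a space of dimension at most $r+1$. By Hoeffding's inequality, $\chi$ is sub-Gaussian.

In the other direction, $g^\lambda\ge\ell(x^0)$, and the Poisson generating function gives $\mathbb Ee^{-\ell(x^0)}\le\exp(C\mu\|x^0-x^\natural\|^2)\le C$. The columns are independent, so Bernstein's inequality and a union bound finish the proof. ∎

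## Appendix B. Lemmas and proof for Theorem 1

### B.1 Second-order expansion

**Lemma 3.** *Condition on the counts of a column. Suppose the standardized image of $S$ is $b+\operatorname{range}(P)$, where $P$ is an orthogonal projection of rank $r$ with diagonal $h$, $Pb=0$ and $\|b\|\le C$. Suppose that, for a small $\eta$:*

- *$\|\theta\|_\infty\le\eta\|\theta\|$ on the span of $b$ and $\operatorname{range}(P)$;*
- *every $x\in S$ with $\|\theta\|\le c/\eta$ satisfies $\|x\|_\infty\le\xi$.*

*Then*

$$\mathbb E[g(S)\mid N]=\frac r2+\frac14\|h\|^2+\frac1{12}\sum_{l,l'}\rho_l\rho_{l'}P_{ll'}^3-\frac12\Big\|b+\frac12(I-P)(\rho h)\Big\|^2+O(\eta^3+\eta\|b\|^2).\tag{5}$$

*Moreover, as $\eta\to0$, every $x\in S$ with $\ell(x)\ge g(S)-o(1)$ has $\|\theta-b-P\omega\|=o_P(1)$.*

*Proof.* Put $\zeta=b+P\omega$ and $T=1+\|P\omega\|$. For $\theta=\zeta+z$ with $z\in\operatorname{range}(P)$, equation (4) reads

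$$\ell=\ell_0-\tfrac12\|z\|^2-\Phi(\zeta+z),\qquad \ell_0=\langle\omega,b\rangle-\tfrac12\|b\|^2+\tfrac12\|P\omega\|^2.$$

Suppose $T\le\eta^{-1/4}$. The points with $\|z\|\le1$ are then feasible. They satisfy $\|\theta\|\le CT$ and $\|\theta\|_\infty\le C\eta T$, so $\|\nabla^2\Phi\|_{\rm op}\le C\eta T$ there. Also $\|\nabla\Phi(\zeta)\|\le C\eta T^2$ and $\|\nabla\Phi(\zeta)-\frac12\rho\zeta^2\|\le C\eta^2T^3$.

Thus $\ell$ is strongly concave on this ball and is maximized at a point with $\|z\|=O(\eta T^2)$. This gives the last claim, and also

$$g=\ell_0-\frac16\sum_l\rho_l\zeta_l^3-\frac1{24}\sum_l(\rho_l^2-2)\zeta_l^4+\frac18\|P(\rho\zeta^2)\|^2+O(\eta^3T^5).$$

The event $T>\eta^{-1/4}$ has probability at most $C\exp(-c\eta^{-1/2})$. Since $g$ and the displayed terms have bounded second moments, this event contributes $O(\eta^3)$ to the expectation.

Now $\mathbb E\ell_0=(r-\|b\|^2)/2$ and

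$$\mathbb E\zeta_l^3=b_l^3+3b_lh_l+\sum_{l'}\rho_{l'}P_{ll'}^3,\qquad \sum_l|b_l|^3\le C\eta\|b\|^2 .$$

Setting $b=0$ in the two quartic terms changes their means by $O(\eta^2\|b\|)=O(\eta^3+\eta\|b\|^2)$. With $b=0$, the fourth cumulants contribute $O(\sum P_{ll'}^4)=O(\eta^4)$. We may therefore use the Gaussian formula $\mathbb E\zeta_l^2\zeta_{l'}^2=h_lh_{l'}+2P_{ll'}^2$. The quartic terms then contribute

$$-\frac18\|\rho h\|^2+\frac14\|h\|^2+\frac18\|P(\rho h)\|^2+\frac14\sum_{l,l'}\rho_l\rho_{l'}P_{ll'}^3 .$$

Adding the terms and completing the square gives (5). ∎

For column $j$, let $D=\operatorname{diag}(\sqrt{w_{ij}})_i$. Let $\Pi$ be the projection onto $DS$, with diagonal $h=(h_{ij})_i$. Define

$$B_j(S)=\frac14\|h\|^2+\frac1{12}\sum_{i,i'}\rho_{ij}\rho_{i'j}\Pi_{ii'}^3-\frac12\Big\|(I-\Pi)\Big(\frac12\rho h-\mu Dx_j^\natural\Big)\Big\|^2,$$

and $m_j=\mu\operatorname{dist}(x_j^\natural,S)$. Let $B(S)$ and $M(S)$ be the averages over $j$ of $B_j(S)$ and $m_j^2$. Note that $M(S)\asymp\mu^2d_1\|(I-P_S)U\|_F^2$.

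**Lemma 4.** *If $\mu\to\infty$, then uniformly over local $S$,*
$$\mu\big(\Psi(S)-r/2\big)=B(S)+O\big(\mu^{-1/2}(1+M(S))\big).$$

*Proof.* For any fixed space $W$ of bounded dimension, Bernstein's inequality shows that

$$\mu/2\le\sum_iN_{ij}u_i^2\le2\mu\quad\text{for all unit }u\in W\tag{6}$$

with probability at least $1-Ce^{-c\mu}$. Take $W=S+\operatorname{span}(x_j^\natural)$. The complement of (6) is negligible by Lemma 2. On (6), Lemma 3 applies with $\eta=C\mu^{-1/2}$ and $\|b\|^2\le Cm_j^2/\mu\le C$.

Choose an orthonormal basis of $W$ extending one of $S$. After multiplication by $\mu$, the three correction terms in (5) depend on the counts through boundedly many averages $\mu^{-1}\sum_iN_{ij}f_i$. Each $f_i$ is a bounded factor times a product of at least two $i$-th coordinates of basis vectors. So each average is bounded on (6) and has variance $O(1/\mu)$.

The correction is a polynomial in these averages, in the inverse of the weighted Gram matrix of $S$, and, with degree two, in $m_j$. It is therefore $C(1+m_j^2)$-Lipschitz in the averages on (6). Replacing each average by its mean gives $B_j(S)$. ∎

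### B.2 Maximizing the correction

Let $p_i=(P_S)_{ii}$ and $\Lambda(S)=\sum_ip_i^2(1-p_i)$.

**Lemma 5.** *If $\mu\to\infty$, then uniformly over local $S$,*
$$B(S)\le\beta^\star-c\Lambda(S)-cM(S)+o(1).$$
*Also, $B(S_A)=\sum_{i\in A}\beta_i+o(1)$ whenever $|A|=k$.*

*Proof.* We have $\sum_{i'}|\Pi_{ii'}|^3\le h_{ij}^{3/2}$ and $\rho_{ij}^2+3=1/w_{ij}-1$. So the average of the first two terms of $B_j$ is at most

$$B^+(S):=\frac1{12d_2}\sum_{i,j}\Big(\frac1{w_{ij}}-1\Big)h_{ij}^{3/2}.\tag{7}$$

The weights are bounded above and below, and

$$h_{ij}=\max_{0\ne x\in S}\frac{w_{ij}x_i^2}{\sum_{i'}w_{i'j}x_{i'}^2}.\tag{8}$$

Hence $h_{ij}\asymp p_i$ and $1-h_{ij}\asymp1-p_i$.

We first remove the true directions. Locality gives $\|(I-P_S)U\|_F\le C/\sqrt{\mu d_1}$. So the unit vectors of $S'=\operatorname{range}(P_SU)$ have entries $O(d_1^{-1/2})$. Let $Z\in\mathbb R^{d_1\times k}$ be an orthonormal basis of the orthogonal complement of $S'$ in $S$. Put $J=\{i:\|Z_i\|^2\ge d_1^{-1/8}\}$, so that $|J|\le kd_1^{1/8}$. Rows outside $J$ contribute $o(1)$ to both $B^+$ and $\Lambda$.

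Let $Q$ be an orthonormal basis of $\operatorname{range}(Z_J)\subset\mathbb R^J$, and let $\bar h_{ij}$ be the quantity (8) for this subspace. On $J$, each unit vector of $S$ is entrywise within $O(d_1^{-1/2})$ of $\operatorname{range}(Z_J)$. Thus (8) gives $h_{ij}\le\bar h_{ij}+C|J|d_1^{-1/2}$ for $i\in J$. These errors sum to $o(1)$.

Jensen's inequality, in an eigenbasis of $Q^\top D_J^2Q$, gives

$$\sum_{i\in J}\frac{\bar h_{ij}}{w_{ij}}=\operatorname{tr}\big[(Q^\top D_J^2Q)^{-1}\big]\le\operatorname{tr}\big[Q^\top D_J^{-2}Q\big]=\sum_{i\in J}\frac{\|Q_i\|^2}{w_{ij}}.$$

Also $\sum_i\bar h_{ij}=\sum_i\|Q_i\|^2\le k$, each $\|Q_i\|\le1$, and $Q$ does not depend on $j$. Using $h^{3/2}\le h-\frac12h(1-h)$, we obtain

$$B^+(S)\le\sum_{i\in J}\beta_i\|Q_i\|^2-c\Lambda(S)+o(1)\le\beta^\star-c\Lambda(S)+o(1).$$

For the last term of $B_j$, put $y=\frac12(I-\Pi)(\rho h)$ and $z=\mu(I-\Pi)Dx_j^\natural$. Then $\|z\|\ge cm_j$. At most $2r$ rows have $h_{ij}>1/2$, and $\|(I-\Pi)e_i\|^2=1-h_{ij}$. Treating these rows separately gives $\|y\|^2\le C\Lambda(S)$. For $0<\epsilon\le1$,

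$$-\tfrac12\|y-z\|^2\le-\tfrac\epsilon4\|z\|^2+\tfrac\epsilon2\|y\|^2.$$

A small constant $\epsilon$ yields the first claim.

For $S=S_A$, we have $z=0$ and $\Pi$ is block diagonal. One block is the identity on $A$, and the other has entries $O(1/d_1)$. This gives the second claim. ∎

### B.3 Proof of Theorem 1

Compare $\tilde S$ with $S_{A^\star}$, where $A^\star$ indexes the $k$ largest coefficients. Optimality and Lemma 2 give $\Psi(\tilde S)\ge\Psi(S_{A^\star})-o(1/\mu)$. Lemmas 4 and 5 then give

$$\Lambda(\tilde S)=o(1),\qquad M(\tilde S)=o(1),\qquad B(\tilde S)\ge\beta^\star-o(1).$$

Put $A=\{i:p_i>1/2\}$. Then $p_i\to1$ on $A$, and $p_i\to0$ uniformly off $A$. The subspace $\tilde S$ nearly contains the columns of $U$ and the vectors $e_i$, $i\in A$. These are nearly orthonormal, so $|A|\le k$. By (7), $B(\tilde S)\le\sum_{i\in A}\beta_i+o(1)$. Since every $\beta_i\ge1/4$, we get $|A|=k$. This proves claims 1 and 2.

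We record this conclusion in coordinates. Let $E_A$ have columns $e_i$, $i\in A$. Every subspace near $S_A$ has the form

$$S_A(F,G)=\operatorname{range}\Big[\,U+\frac{F}{\mu\sqrt{d_1}},\ \ E_A+G\,\Big],$$

where the columns of $F$ and $G$ are orthogonal to $S_A$. This subspace contains $x_j^\natural+Fv_j/\mu$, and

$$M\asymp\|F\|_F^2,\qquad\Lambda\ge c\|G\|_F^2.\tag{9}$$

So there is a deterministic sequence $\epsilon_0\to0$ such that w.h.p. $\tilde S=S_A(F,G)$, with $\sum_{i\in A}\beta_i\ge\beta^\star-\epsilon_0$ and $\|(F,G)\|_F\le\epsilon_0$. Call such sets $A$ and such subspaces *admissible*.

For claim 3, fix an admissible $S$, a column $j$ and a row $i\in A$. In standardized coordinates, let $f$ be the normalized indicator of the labels from row $i$. On (6), with $e_i$ added to $W$, we have $\|f-Pf\|=o(1)$ and $\|b\|=o(1)$. By Lemma 3, every $x\in S$ with $\ell_j(x)\ge g_j(S)-1/d_2$ satisfies $\langle f,\theta\rangle=\langle f,\omega\rangle+o_P(1)$. This means that

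$$x_i=X^\natural_{ij}+\frac{Y_{ij}-N_{ij}\pi_{ij}}{N_{ij}w_{ij}}+o_P(\mu^{-1/2})=\log\frac{Y_{ij}}{N_{ij}-Y_{ij}}+o_P(\mu^{-1/2}).$$

By Hoeffding's inequality over columns and a union bound over $\mathcal N$, w.h.p. this holds for $\tilde S$ on all but $o(d_2)$ columns. By the rounding step, column $j$ of $\hat X$ is entrywise within $d_2^{-4}$ of such an $x$. ∎

## Appendix C. Lemmas and proof for Theorem 2

### C.1 Probability of reaching the boundary

**Lemma 6.** *Let $\mu\to\infty$ and fix $\epsilon>0$. In large dimensions, for every admissible $S=S_A(F,G)$, every $j$ and every $i\in A$,*

$$\mathbb P\big(\Gamma_j(S)\ge1\big)\ge e^{-\mu(I(|X^\natural_{ij}|)+\epsilon)},\qquad \mathbb P\big(g_j(S)-g_j^\partial(S)<1\big)\le e^{-\mu(I(a)-\epsilon)}.$$

*Proof.* Let $W$ be spanned by the columns of $U,E_A,F,G$. By Bernstein's inequality, for a large constant $C$ the following hold with probability at least $1-e^{-2\mu}$:

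$$\|P_W\nabla\ell(x^\natural)\|\le C\mu,\qquad\sum_iN_iu_i^2\le C\mu\|u\|^2\ \ (u\in W),\qquad\sum_iN_i(Uz)_i^2\ge\frac\mu2\|z\|^2\ \ (z\in\mathbb R^{r^\natural}).$$

The last bound uses that the rows of $U$ are $O(d_1^{-1/2})$. Since $I<1$, the exceptional probability is negligible. On this event, $\ell/\mu$ is Lipschitz on bounded parts of $x^\natural+W$.

Parametrize $S$ by

$$x=x^\natural+Fv_j/\mu+\Big(U+\frac F{\mu\sqrt{d_1}}\Big)z+(E_A+G)t.$$

For bounded $(z,t)$, the entries of $x$ outside $A$ are within $o(1)$ of those of $x^\natural$, and

$$\ell(x)/\mu=\phi_0(z)+\sum_{i\in A}\phi_i(x_i)+o(1).\tag{10}$$

Here $\mu\phi_i$ is the $i$-th summand of $\ell$, and $\mu\phi_0(z)$ is the sum of the remaining summands at $x^\natural+Uz$.

We have $\phi_0(z)\le C\|z\|-c\|z\|^2+o(1)$. So for a large constant $T$, every $x\in S$ with $\|x\|_\infty\le\xi+1$ and $\|z\|=T$ has $\ell(x)\le-\mu$. The value at $(z,t)=0$ is $o(\mu)$, so concavity extends this bound to $\|z\|\ge T$. It remains to examine the separable function (10), with $x_i$, $i\in A$, as free coordinates.

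Let $q=\psi'(\xi)$ and fix a small $\delta>0$. Since $\phi_i'(y)=(Y_i-N_i\psi'(y))/\mu$, equation (10) gives two implications.

- If some $i\in A$ has $N_i\ge\delta\mu$ and $Y_i/N_i\notin(1-q-\delta,q+\delta)$, then $\Gamma_j\ge c\mu$.
- If every $i\in A$ has $N_i\ge\delta\mu$ and $Y_i/N_i\in[1-q+\delta,q-\delta]$, then $g_j-g_j^\partial\ge c\mu$.

To bound the probabilities, assume $X^\natural_{ij}\ge0$ by symmetry. For $q'>\pi_i$, put $\kappa=\mathrm{KL}(q'\|\pi_i)$. Chernoff's bound gives

$$\mathbb P(Y_i\ge q'N_i)\le\mathbb Ee^{-\kappa N_i}=e^{-\mu(1-e^{-\kappa})}.$$

Stirling's formula at $N_i=\lceil\mu e^{-\kappa}\rceil$ shows that this exponent is attained up to $o(\mu)$. The opposite tail is no larger. Finally, the exponent of $\mathbb P(N_i<\delta\mu)$ tends to $1$ as $\delta\to0$. Take $q'=q\pm\delta$ with $\delta$ small. ∎

### C.2 Proof of Theorem 2(a)

By passing to subsequences, we may assume that either $\mu\to\infty$ or $\mu$ is bounded.

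**The case $\mu\to\infty$.** Here $\mu=O(\log\Theta)$, so Theorem 1 applies and $\tilde S$ is admissible. An admissible $A$ contains a row with $\beta_i\ge\max_{i'}\beta_{i'}-o(1)$. By Lemma 6 and the definition of a peak level, each admissible $S$ has at least $\delta d_2$ columns with $\mathbb P(\Gamma_j(S)\ge1)\ge\Theta^{-1+\gamma/2}$.

The probability that none of these events occurs is at most $\exp(-\delta\,\Theta^{\gamma/2}d_1\log d_2)$. A union bound over $\mathcal N$ gives $\Gamma_j(\tilde S)\ge1$ for some $j$. Then $\Gamma_j(\hat S)>0$ by (3), and the constraint is active by (2).

**The case of bounded $\mu$.** We show that the optimal gain per column exceeds $r/2$ by a constant, while an interior solution cannot achieve this.

*Step 1: some $S$ containing all $x_j^\natural$ has $\Psi(S)\ge r/2+c_1$.*

Fix a large constant $T$. Since $\mu d_1\to\infty$, we have $\lceil T/\mu\rceil=o(d_1)$. By pigeonhole there are $k$ disjoint blocks of $\lceil T/\mu\rceil$ rows on which the bounded vectors $\sqrt{d_1}U_i$ agree up to $o(1)$. Let $S$ be spanned by the columns of $U$ and the block indicators. The constants $c,C$ in this step do not depend on $T$.

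Unit vectors of $S$ have entries at most $C\sqrt{\mu/T}$. So (6) holds for $W=S$ with probability at least $1-Ce^{-cT}$. On that event, Lemma 3 applies with $b=0$ and $\eta=CT^{-1/2}$, and each block has at most $4T$ labels.

Up to $o(1)$ in Frobenius norm, $P$ is the sum of the averaging projections on the blocks and a projection with diagonal $O(1/(\mu d_1))$. Hence $\|h\|^2\ge c/T$. Moreover, $\rho h$ is within $o(1)$ of a combination of block indicators, so $\|(I-P)(\rho h)\|=o(1)$. The double sum in (5) is nonnegative by the Schur product theorem. Since $g_j(S)\ge0$ always,

$$\Psi(S)\ge r/2+c/T-CT^{-3/2}-Ce^{-cT}-o(1).$$

Taking $T$ large proves the claim.

Call $S$ *$\eta$-flat* if $\|u\|_\infty\le\eta\sqrt\mu\,\|u\|$ for all $u\in S$.

*Step 2: for a small constant $\eta$, every local $\eta$-flat $S$ has $\Psi^{R+1}(S)\le r/2+c_1/2$.*

Fix a column, and choose a basis $Q$ of $S$ with $\mu Q^\top D^2Q=I$. Its rows have norm $O(\eta)$. Put $s=Q^\top\nabla\ell(x^0)$. The $i$-th entry of $\nabla\ell(x^0)$ has mean $\mu(\pi_i-\psi'(x_i^0))$ and variance $\mu w_i+\mu(\pi_i-\psi'(x_i^0))^2$. By locality, $\|\mathbb Es\|\le C$ and $\operatorname{Cov}(s)=I+O(\eta^2)$. Also $s$ has bounded fourth moment, since it is compound Poisson with bounded jumps.

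We have

$$\mathbb E\Big\|\sum_iN_iw_iQ_iQ_i^\top-I\Big\|_F\le C\eta,\qquad\mathbb E\sum_iN_i\|Q_i\|^2\big(|x_i^0-x_i^\natural|+\|Q_i\|\big)\le C\eta.$$

So on each bounded set of $z$, with a uniform error of mean $O(\eta)$,

$$\ell(x^0+Qz)=\ell(x^0)+\langle s,z\rangle-\tfrac12\|z\|^2+\text{error}.$$

These points lie in the ball of radius $R+1$ when $\eta$ is small. By concavity, $g^{R+1}=\ell(x^0)+\frac12\|s\|^2+o_P(1)$ as $\eta\to0$. Lemma 2 and the moment bounds allow us to take expectations:

$$\mathbb Eg^{R+1}=\frac r2+\mathbb E\ell(x^0)+\frac12\|\mathbb Es\|^2+o(1)=\frac r2+\mathbb E\ell(x^0+Q\,\mathbb Es)+o(1).$$

The expected log-likelihood ratio of a fixed point is nonpositive. All bounds are uniform in $S$ and $j$, so the claim follows. We fix this $\eta$.

*Step 3: if $S$ is local and not $\eta$-flat, then $\mathbb P(\Gamma_j(S)\ge c)\ge c\mu^r$ for every $j$.*

Choose $u\in S$ with $\|u\|_\infty=u_{i_0}=1$ and $\mu\|u\|^2\le\eta^{-2}$. Choose $r$ rows $J$ on which a basis of $S$ has maximal absolute determinant. By Cramer's rule, $\|x\|_\infty\le r\|x_J\|_\infty$ on $S$.

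By independence and Markov's inequality, with probability at least $c\mu^r$ we have $N_i=1$ on $J$ and

$$\sum_iN_i\big(u_i^2+(x_i^0-x_i^\natural)^2\big)\le C_1.$$

Condition on such counts, and put $H(y)=\sum_iN_i\min\{y_i^2,|y_i|\}$. For a large constant $T$, let $y$ maximize $y_{i_0}$ over $\{y\in S:H(y)\le T\}$. Then $\sqrt{T/C_1}\le y_{i_0}\le\|y\|_\infty\le rT$.

Put $x'=x^0+y$. For $x\in S$ with $\|x\|_\infty\le\xi$, the vector $\delta=x'-x$ has $\delta_{i_0}>y_{i_0}/2$. Maximality of $y$ gives $H(2\delta)>T$, and so $H(\delta)\ge T/4$.

Suppose for the moment that the labels are drawn with logits $x'$. Let $\chi$ be the supremum over nonzero $v\in S$ of

$$\frac{\sum_iv_i\big(Y_i-N_i\psi'(x'_i)\big)}{\big(\sum_iN_i\psi''(x_i')v_i^2\big)^{1/2}}.$$

Then $\mathbb E\chi^2=r$. Using $|x_i|\le\xi$ and $\psi''(x_i')\le e^{\xi-|\delta_i|}$, we obtain

$$\langle\nabla\ell(x),\delta\rangle\ge\sum_iN_i\delta_i\big(\psi'(x_i')-\psi'(x_i)\big)-\chi\sqrt{e^\xi H(\delta)}\ge\psi''(\xi+1)H(\delta)-\chi\sqrt{e^\xi H(\delta)}.$$

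With probability at least $1/2$ we have $\chi^2\le2r$. For large $T$ the derivative is then at least $cH(\delta)$, simultaneously for all feasible $x$. Since $\|\delta\|_\infty\le C$, the second derivative along $\delta$ is at least $-CH(\delta)$. A small constant step from the constrained maximizer stays in the ball of radius $\xi+1$ and gains a constant. Thus $\Gamma_j\ge c$.

The KL divergence of this label law from the true one is at most $\sum_iN_i(x_i'-x_i^\natural)^2\le C$. An event of probability at least $1/2$ under the first law therefore has probability at least $e^{-2C}/4$ under the second. This proves Step 3.

*Conclusion.* Suppose $\hat X$ is interior. By (2) and (3), $\Gamma_j(\tilde S)=o(1)$ for all $j$. Since $\mu^r\Theta\to\infty$, Step 3 and a union bound over $\mathcal N$ force $\tilde S$ to be $\eta$-flat. By (2), Step 2 and Lemma 2,

$$\frac1{d_2}\sum_jg_j(\hat S)=\frac1{d_2}\sum_jg_j^{R+1}(\hat S)\le\frac r2+\frac{c_1}2+o(1).$$

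By Step 1 and Lemma 2, this contradicts the optimality of $\hat S$. ∎

### C.3 Stability of the maximizer

Part (b) concerns every column, so we must locate $\hat S$ to polynomial accuracy. For each admissible $A$, let $S_A^*$ be a deterministic maximizer of $\Psi$ over $\{S_A(F,G):\|(F,G)\|_F\le\epsilon_0\}$.

**Lemma 7.** *Let $\mu\to\infty$. Every admissible $S=S_A(F,G)$ satisfies*
$$\|P_S-P_{S_A^*}\|_{\rm op}^2\le C\mu\big(\Psi(S_A^*)-\Psi(S)\big)+Ce^{-c\mu},$$
*with constants independent of $R$.*

*Proof.* In the coordinates $(F,G)$, let $S_\tau$ be the unit-speed line through $S_0=S_A^*$ and $S$. Restrict it to $|\tau|\le\tau_0$ for a small constant $\tau_0$. These subspaces are $\xi$-local, which is why $R$ does not enter. The subspace $S$ corresponds to some $\tau=o(1)$.

Put $\varphi(\tau)=B(S_\tau)$. Its derivatives of each fixed order are bounded. Indeed, those of $\Pi$ are bounded in Frobenius norm, and $\mu(I-\Pi)Dx_j^\natural=-(I-\Pi)DFv_j$. By Lemma 5 and (9),

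$$\varphi(0)=\beta^\star+o(1),\qquad\varphi(\pm\tau)\le\beta^\star-c\tau^2+o(1).$$

Take a second difference at a small constant $\tau$ and use the bound on $\varphi'''$. This gives $\varphi''\le-c$ on a fixed neighborhood of zero.

We now transfer this concavity to $\Psi$. All $S_\tau$ and all $x_j^\natural$ lie in one space $W$ of bounded dimension. Let $\mathcal G_j$ be the event that (6) holds for $W$ and that $\|P_W\nabla\ell_j(x_j^\natural)\|\le c'\mu$, where $c'$ is a small constant. Its complement has probability at most $Ce^{-c\mu}$.

On $\mathcal G_j$, parametrize $S_\tau$ by $(z,t)$ as in Lemma 6. A ball of small constant radius around $(z,t)=0$ is feasible. On it, $\ell_j/\mu$ is strongly concave in $(z,t)$, and its derivatives of each fixed order in $(z,t,\tau)$ are bounded. For small $c'$, the maximizer is interior to this ball. By the implicit function theorem, $g_j(S_\tau)/\mu$ has bounded derivatives of each fixed order in $\tau$. Define

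$$f(\tau)=\mu\Big(\frac1{d_2}\sum_j\mathbb E\big[g_j(S_\tau)\mathbf 1_{\mathcal G_j}\big]-\frac r2\Big).$$

By Lemma 2, $f(\tau)=\mu(\Psi(S_\tau)-r/2)+O(e^{-c\mu})$. The difference $e=f-\varphi$ satisfies $|e|\le C\mu^{-1/2}$ by Lemma 4, and $|e^{(13)}|\le C\mu^2$.

Taylor's theorem and the equivalence of norms on polynomials give the interpolation inequality

$$\sup|e''|\le C\big(s^{-2}\sup|e|+s^{11}\sup|e^{(13)}|\big),\qquad0<s\le\tau_0.$$

With $s=\mu^{-1/5}$, the right side is $o(1)$. Hence $f''\le-c$ between $S_A^*$ and $S$.

The midpoint of this segment is admissible, so its $\Psi$-value is at most $\Psi(S_A^*)$. Strong concavity of $f$ at the midpoint now gives the stated bound on $\tau^2$. The distance between the two subspaces is $O(|\tau|)$. ∎

### C.4 Proof of Theorem 2(b)

Suppose first that $\mu\le d_1\log^2d_2$. For $K\ge10$ we have $\mu\Theta^{-1/2}\le d_2^{-1/4}$, so Theorem 1 applies. Add the at most $d_1^k$ subspaces $S_A^*$ to the family in Lemma 2. For the set $A$ belonging to $\tilde S$, optimality gives $\Psi(\tilde S)\ge\Psi(S_A^*)-C\Theta^{-1/2}$. Since $\mu\ge\log d_2$, Lemma 7 gives

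$$\|P_{\hat S}-P_{S_A^*}\|_{\rm op}\le d_2^{-c_2},$$

where $c_2>0$ is independent of $K$ and $R$.

By Lemma 6 and a union bound, $g_j(S_A^*)-g_j^\partial(S_A^*)\ge1$ for all $j$ and all admissible $A$, except with probability at most $d_1^kd_2^{-\gamma/2}$. This tends to zero for large $K$.

By (3), replacing $S_A^*$ with $\hat S$ changes these differences by at most $Cd_2^{-c_2}\mu d_1^{3/2}$ w.h.p. This is also $o(1)$ for large $K$. So $g_j(\hat S)>g_j^\partial(\hat S)$ for every $j$, and no column of $\hat X$ is on the boundary.

Now suppose that $\mu>d_1\log^2d_2$. W.h.p., all counts lie in $[\mu/2,2\mu]$ and

$$\max_j\|\nabla\ell_j(x_j^\natural)\|\le C\sqrt{\mu d_1\log d_2}=o(\mu).$$

The point $x_j^0\in\hat S$ is feasible. Writing $\hat x_j$ for column $j$ of $\hat X$, we get

$$-o(\mu)\le\ell_j(x_j^0)\le\ell_j(\hat x_j)\le o(\mu)\|\hat x_j-x_j^\natural\|-c\mu\|\hat x_j-x_j^\natural\|^2.$$

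Thus $\max_j\|\hat x_j-x_j^\natural\|\to0$, and the constraint is inactive. ∎

## Appendix D. Proof of Proposition 1

Lemma 1 also holds for $r=r^\natural$. It gives $\hat S=\operatorname{range}(\sqrt{d_1}U+\Xi)$ with $\|\Xi\|_F=o_P(1)$. Feasible points $x=(\sqrt{d_1}U+\Xi)v$ have bounded $v$, and $v=v_j$ is feasible.

Since $\mu d_1\gg\log d_2$, Bernstein's inequality on a finite net of $v$ gives

$$\frac{\ell_j(x)}{\mu d_1}=\frac{\mathbb E\ell_j(\sqrt{d_1}Uv)}{\mu d_1}+o_P(1),$$

uniformly in $j$ and bounded $v$. The first term on the right vanishes at $v=v_j$ and is at most $-c\|v-v_j\|^2$. Hence the maximizing $v$ tends to $v_j$ uniformly in $j$. The rows of $\sqrt{d_1}U$ are bounded, so $\|\hat X-X^\natural\|_\infty\to0$ in probability. ∎
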